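\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}

\title{Quantile Estimation in Clipped Loss Attains\\ the Gaussian Minimax Rate of Every Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the vector of quantiles of $n$ independent observations when this vector lies in a convex set $K$. Each distribution function is assumed to grow linearly near its quantile, with slope bounded above and below. Nothing is assumed about the tails. The loss is squared error with each coordinate capped at one; without a cap the minimax risk is infinite already for $K=\R$. We prove that, for every convex $K$, the minimax risk is at most a constant times the minimax squared error for estimating a Gaussian mean in $K$. The constant does not depend on $n$ or $K$. There is no logarithmic factor, and no boundedness, leverage or entropy growth condition. We also prove an oracle inequality with exponential tails over any countable family of convex sets. In the same loss, it gives the slow and fast trend filtering rates simultaneously, and the rate $s\log(ep/s)/n$ for sparse quantile regression on every fixed design. The proofs rest on a new bound for the local entropy of a convex set after its coordinates are clipped. The estimator is randomized and is not claimed to be computationally efficient.

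\medskip
\noindent\textbf{Keywords}: Quantile sequence model, convex constraints, minimax risk, heavy tails, local entropy.
\end{abstract}

\section{Introduction}

\subsection{Introduction}

Fix $\tau\in(0,1)$. We observe independent random variables $y_1,\dots,y_n$ and wish to estimate the vector $\theta^*\in\R^n$ of their $\tau$-quantiles, which is known to lie in a convex set $K$. Madrid Padilla and Chatterjee (2022) named this the \textit{constrained quantile sequence problem}. They analyzed the estimator
\begin{equation}\label{eq:cqse}
\hat\theta_K=\arg\min_{\theta\in K}\sum_{i=1}^n\rho_\tau(y_i-\theta_i),\qquad \rho_\tau(x)=\max\{\tau x,(\tau-1)x\},
\end{equation}
in the Huber type loss $\Delta^2(v)=\sum_i\min\{v_i^2,|v_i|\}$. For trend filtering, total variation denoising and the lasso, they recovered the rates known under Gaussian noise, in some cases up to logarithms, without any moment assumption.

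Each of these results needs its own argument. Their general bound (Theorem 7 of that paper) involves the Rademacher width of $K$ inside a ball for $\Delta$, and passing to a Euclidean ball uses special features of $K$. This leaves a general question. Is estimating quantiles under arbitrary tails ever harder than estimating a Gaussian mean under the same convex constraint?

The benchmark for this question is the Gaussian minimax risk
\[
R_G(K)=\inf_{\hat\theta}\sup_{\theta\in K}E\|\hat\theta(\theta+g)-\theta\|^2,\qquad g\sim N(0,I_n).
\]
Some care is needed with the loss. When the tails are unrestricted, every loss that tends to infinity has infinite minimax risk for $n=1$ and $K=\R$ (Proposition \ref{prop:sharp}). This includes $\Delta^2$. We therefore use the \textit{clipped loss}
\begin{equation}\label{eq:loss}
\Lambda^2(v)=\sum_{i}\min\{v_i^2,1\}.
\end{equation}
A bound $\Lambda^2(\hat\theta-\theta^*)\le k$ implies that at most $k$ coordinates have error larger than one, and that the total squared error on the others is at most $k$.

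\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $B$ for its closed unit ball. The restriction of a vector $v$ or a set $U$ to coordinates $I\subset[n]$ is $v_I$ or $U_I$. The clipping map $\vp(x)=\max\{-1,\min\{x,1\}\}$ acts coordinatewise, so that $\Lambda(v)=\|\vp(v)\|$. For real $s,t$,
\begin{equation}\label{eq:clip}
|\vp(s+t)|\le|\vp(s)|+|\vp(t)|,\qquad |\vp(s+t)-\vp(s)|\le\min\{|t|,2|\vp(t)|\}.
\end{equation}
In particular $\Lambda$ obeys the triangle inequality. The covering number $N(A,r)$ is the least number of Euclidean balls of radius $r$, centered in $A$, that cover $A$. Constraint sets are nonempty, and symmetric means symmetric about the origin. The letters $C,c$ denote positive constants whose values may change.

\subsection{Summary of Our Results}

We assume that each distribution function grows linearly near its quantile, with slope bounded above and below (Assumption B). Let $R_Q(K)$ be the minimax risk in the loss \eqref{eq:loss}, over $\theta^*\in K$ and all such distributions. Theorem \ref{thm:main} states that
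\[
R_Q(K)\le C\,R_G(K)\qquad\text{for every $n$ and every convex $K\subset\R^n$,}
\]
where $C$ depends only on the constants in Assumption B. Thus any worst-case risk bound for any estimator of a Gaussian mean in a convex set yields a bound of the same order for quantiles.

The right side is the minimax risk itself, which can be far smaller than the risk of least squares or any bound on that risk by a localized width. Chatterjee (2014) gave a convex set for which $R_G(K)$ is bounded while least squares has risk of order at least $n^{1/2}$.

Theorem \ref{thm:oracle} extends the result to an oracle inequality with exponential tails, in which neither the correct set nor its complexity need be known. Both theorems rest on Theorem \ref{thm:entropy}, which bounds the local entropy of a clipped convex set in terms of $R_G(K)$. Proposition \ref{prop:sharp} shows that convexity and clipping are both needed, and that the estimator \eqref{eq:cqse} does not satisfy Theorem \ref{thm:main}.

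The generality in $K$ has three costs relative to Madrid Padilla and Chatterjee (2022). Our loss is smaller than theirs on large errors. We need an upper bound on the growth of the distribution functions. Our estimator is not the solution of a convex program.

\subsection{Some Related Literature}

The link between local entropy and minimax risk goes back to Le Cam (1973), and Birg\'e (2006) built a general theory of model selection on it. Neykov (2023) used local entropy to characterize $R_G(K)$ for bounded convex sets. When $K$ lies in a cube of fixed size, Theorem \ref{thm:main} follows from these ideas by minimizing the check loss over a net. The new content is uniformity over all convex sets, in which a few coordinates may be arbitrarily larger than the rest. Zhao and Yang (2023) derive entropy based rates, including for quantile regression, in location-scale models.

Two lines of work are closest to ours. The first is $\rho$-estimation (Baraud, Birg\'e and Sart, 2017). It treats arbitrary fixed designs in Hellinger loss, which for regular error densities is comparable to \eqref{eq:loss}. It uses a model for the error density, and its bound for a linear space of dimension $p$ has order $p\log(en/p)$. The second concerns symmetric noise without moments. There, d'Orsi, Novikov and Steurer (2021) obtain Gaussian rates in linear regression under a spreadness condition on the design. For sets bounded in $\ell_\infty$, d'Orsi et al.\ (2023) bound the squared error by a global Gaussian width. Both papers provide algorithms.

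Fast rates for the quantile lasso were proved under design conditions by Belloni and Chernozhukov (2011). Han and Wellner (2019) describe how heavy tails slow down least squares. Ghoshal and Chatterjee (2026) give a pointwise analysis of quantile total variation denoising. The sources of our proof techniques are credited in Section \ref{sec:ideas}.

\section{Main Results}

\subsection{Assumption}

Let $F_i$ be the distribution function of $y_i$.

\medskip
\noindent\textbf{Assumption B:} The $y_i$ are independent. There are constants $L>0$ and $0<\underline f\le\overline f$ such that, for all $i\in[n]$ and $0<|x|\le L$,
\[
\underline f\ \le\ \frac{F_i(\theta_i^*+x)-\tau}{x}\ \le\ \overline f .
\]

The lower bound corresponds to Assumption A of Madrid Padilla and Chatterjee (2022). Assumption B holds if $F_i(\theta_i^*)=\tau$ and $y_i$ has a density between $\underline f$ and $\overline f$ within distance $L$ of $\theta_i^*$. Outside that window the distributions are arbitrary, and they may differ across $i$. Our estimators may use $\tau,L,\underline f,\overline f$ and auxiliary randomness.

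\begin{remark}
Suppose only that the errors $y_i-\theta_i^*$ are independent and symmetric, with $\pr(|y_i-\theta_i^*|\le1)\ge\alpha>0$. After adding independent uniform variables on $[-2,2]$ to the data, Assumption B holds with $\tau=1/2$, $L=1$, $\underline f=\alpha/4$ and $\overline f=1/4$. Our upper bounds therefore cover this model too, with constants depending on $\alpha$.
\end{remark}

\subsection{Results for General Convex Constraints}

Define
\[
R_Q(K)=\inf_{\hat\theta}\ \sup\ E\Lambda^2(\hat\theta-\theta^*),
\]
where the supremum is over all laws of $y$ that satisfy Assumption B, with the given constants, for some $\theta^*\in K$.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $L,\underline f,\overline f$, such that for every $n$ and every convex set $K\subset\R^n$,
\[
R_Q(K)\le C\,R_G(K).
\]
\end{theorem}

The next theorem allows misspecification and adapts over many sets.

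\begin{theorem}\label{thm:oracle}
Let $(K_\nu)$ be a countable family of convex subsets of $\R^n$, with weights $\gamma_\nu\ge0$ satisfying $\sum_\nu e^{-\gamma_\nu}\le1$. There is an estimator $\hat\theta$ with the following property. Under Assumption B, for every $\theta^*\in\R^n$ and every $x\ge0$, with probability at least $1-e^{-x}$,
\[
\Lambda^2(\hat\theta-\theta^*)\le C\inf_\nu\Big\{\inf_{\theta\in K_\nu}\Lambda^2(\theta-\theta^*)+R_G(K_\nu)+\gamma_\nu\Big\}+C(1+x).
\]
The constant $C$ depends only on $L,\underline f,\overline f$.
\end{theorem}

\begin{proposition}\label{prop:sharp}
Suppose that the constants in Assumption B admit standard normal errors, shifted to have $\tau$-quantile zero. Then there is $c>0$, independent of $n$, for which the following hold.
\begin{enumerate}
\item[(i)] If $K$ is a linear subspace, or has $\ell_\infty$ diameter at most one, then $R_Q(K)\ge cR_G(K)$.
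\item[(ii)] For $n=1$ and $K=\R$, the minimax risk is infinite for every nonnegative loss that tends to infinity with $|\hat\theta-\theta^*|$.
\item[(iii)] For $n\ge2$ there is a finite set $K\subset\R^n$ with $R_G(K)\le1$ and $R_Q(K)\ge cn$.
\item[(iv)] For $\tau=1/2$ there is a line $K\subset\R^n$ on which the estimator \eqref{eq:cqse} has worst-case clipped risk at least $cn$, although $R_G(K)=1$.
\end{enumerate}
\end{proposition}

\subsection{Result for the Entropy of Clipped Convex Sets}

\begin{theorem}\label{thm:entropy}
There is an absolute constant $C$ with the following property. Let $K\subset\R^n$ be convex, let $\ve\in(0,1)$ and let $k\ge C\ve^{-6}\{1+R_G(K)\}$. Then for every $I\subset[n]$ and every $a\in\R^I$,
\[
\log N\Big(\big\{\vp(\theta_I-a):\ \theta\in K,\ \Lambda^2(\theta_I-a)\le k\big\},\ \ve\sqrt k\Big)\le\ve k .
\]
\end{theorem}

\begin{remark}
This does not follow from the Lipschitz property of $\vp$. The set of $\theta$ being clipped is in general unbounded and not convex, because up to $k$ coordinates, in unspecified positions, may be arbitrarily large. A union bound over those positions would cost $k\log(en/k)$.
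\end{remark}

\subsection{Result for Trend Filtering Classes}

Let $D^{(r)}$ be the difference operator of order $r$.

\begin{corollary}\label{cor:tf}
Fix $1\le r<n$. There is an estimator such that, under Assumption B, for every $\theta^*$,
\[
\frac1nE\Lambda^2(\hat\theta-\theta^*)\le C\min\Big\{V^{\frac{2}{2r+1}}n^{-\frac{2r}{2r+1}}+\frac{\log(en)}{n},\ \ \frac{s+1}{n}\log\frac{en}{s+1}\Big\}.
\]
Here $V=n^{r-1}\|D^{(r)}\theta^*\|_1$, $s=\|D^{(r)}\theta^*\|_0$, and $C$ depends only on $r,L,\underline f,\overline f$.
\end{corollary}

\begin{remark}
These are the slow and fast rates studied by Madrid Padilla and Chatterjee (2022), here for a different estimator and in the loss \eqref{eq:loss}. The estimator uses neither $V$ nor $s$. There is no restriction on the size of $V$ or on the spacing of the knots.
\end{remark}

\subsection{Result for High-dimensional Quantile Linear Regression}

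\begin{corollary}\label{cor:lin}
Let $X\in\R^{n\times p}$ be any matrix. There is an estimator such that, if Assumption B holds with $\theta^*=X\beta^*$ and $s=\max\{1,\|\beta^*\|_0\}$, then
\[
\frac1nE\Lambda^2(\hat\theta-X\beta^*)\le \frac Cn\min\Big\{1+\mathrm{rank}(X),\ s\log\frac{ep}{s}\Big\},
\]
where $C$ depends only on $L,\underline f,\overline f$.
\end{corollary}

\section{Proof Ideas}\label{sec:ideas}

\subsection{Theorem \ref{thm:entropy}}

Let $U=K-K$ and let $d$ be of order $1+R_G(K)$. Fano's inequality and a packing argument show that, up to Euclidean errors of size $\sqrt d$, convex subsets of $U$ can be covered as if they had dimension $d$.

We first treat a \textit{convex} symmetric set $\Gamma\subset U$ on which $\Lambda^2\le m$. The very large coordinates of its elements must lie mostly in one common set of size $O(m)$. Otherwise a signed average of a few elements would have too many large coordinates. This is a finite version of the argument in the factorization theorem of Nikishin (1970). Off the common set we use the covering above. On it we use the entropy bound of Mendelson and Vershynin (2003).

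The main step reduces the nonconvex set $\{z\in U:\Lambda^2(z)\le k\}$ to this case. Sample coordinates at a small rate $q$, and consider the elements of $U$ with small Euclidean norm on the sample. They form a convex set. A given $z$ with $\Lambda^2(z)\le k$ belongs to it if the sample misses the large coordinates of $z$, which has probability at least $e^{-2qk}$. We show that $\Lambda^2=O(k/q)$ on the whole convex set, outside an event of smaller probability. So a single convex set captures a fraction of order $e^{-2qk}$ of any packing.

Counting through a sample that avoids a given set is the method of Clarkson and Shor (1989). We reveal the sample in rounds to avoid a logarithm, as Hanneke (2016) does for version spaces in classification.

\subsection{Theorems \ref{thm:main} and \ref{thm:oracle}}

Theorem \ref{thm:entropy} gives a small net only after clipping around a fixed center. Balls for the metric $\Lambda$ itself need not be totally bounded, so we do not test over one global net. Instead we repeatedly improve a pilot estimate, using new observations each time.

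Given a pilot $a$ with loss at most $k$, we estimate $\vp(\theta^*-a)$ by minimizing the check loss over a net. This corrects the small errors and locates most of the large ones. On the $O(k)$ coordinates so located we estimate $\theta^*$ afresh, by a fit that no clipped move can improve much. This criterion is in the spirit of regression depth (Rousseeuw and Hubert, 1999) and of $\rho$-estimation.

Each round halves the loss. Early rounds need only a small fraction of the data, so all rounds together use half of it. The method of Lepski (1991) then gives adaptation.

\section{Discussion}

Under Assumption B and in clipped loss, heavy tails cost at most a constant factor over the Gaussian minimax risk of any convex set. Several questions remain.

Our estimator searches over nets of exponential size. We do not know whether Theorem \ref{thm:main} can be achieved in polynomial time, even for all linear subspaces.

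The upper bound $\overline f$ is used once, in \eqref{eq:approx}, to show that a net point near the target has small excess check loss. We make no claim without it. We have also not optimized the dependence of $C$ on $L,\underline f,\overline f$.

Finally, Theorem \ref{thm:main} cannot be reversed for all convex sets. On an $\ell_1$ ball of radius $n^{1/4}$, the zero estimator has clipped loss at most $n^{1/4}$, while $R_G$ has order $n^{1/4}(\log n)^{1/2}$ (Donoho and Johnstone, 1994).

\appendix

\section{Proof of Theorem \ref{thm:entropy}}

All constants in this section are absolute. We use the following fact about coverings. If every finite subset of $A$ can be covered by $M$ balls of radius $r$ with arbitrary centers, then $N(A,2r)\le M$. Indeed, a subset of $A$ with pairwise distances above $2r$ has at most $M$ points, and a maximal such subset is a $2r$-net.

\subsection{Proof outline}

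\textbf{Step 1.} Lemma \ref{lem:dim} turns the Gaussian minimax risk into a covering property of $K-K$.

\noindent\textbf{Step 2.} Lemmas \ref{lem:few} and \ref{lem:convex} bound the clipped entropy on a small set of coordinates, and then on a convex set.

\noindent\textbf{Step 3.} Lemma \ref{lem:capture} places a sizable part of any packing inside one convex set.

\noindent\textbf{Step 4.} We combine these bounds and move the center to an arbitrary point $a$.

\subsection{Lemmas required for the proof}

\begin{definition}
Let $d\ge1$. A symmetric convex set $U$ is \textit{$d$-regular} if every symmetric polytope $\Gamma\subset U$ satisfies
\[
\Gamma\subset\mathcal N+\tfrac12\Gamma+\sqrt d\,B
\]
for some set $\mathcal N$ with $|\mathcal N|\le e^d$.
\end{definition}

Iterating this inclusion gives, for each integer $j\ge1$,
\begin{equation}\label{eq:iter}
\Gamma\subset\mathcal N_j+2^{-j}\Gamma+2\sqrt d\,B,\qquad|\mathcal N_j|\le e^{jd}.
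\end{equation}
If $U$ is $d$-regular then so is $U_I$. To see this, lift the vertices of a polytope in $U_I$ to $U$, apply the definition, and restrict to $I$.

\begin{lemma}\label{lem:dim}
If $K$ is convex, then $K-K$ is $d$-regular with $d=1026\{1+R_G(K)\}$.
\end{lemma}

\begin{proof}
Let $r^2=4\{1+R_G(K)\}$, so that $R_G(K\times K)\le2R_G(K)\le r^2/2$. Suppose that $M\ge2$ points of $K\times K$ lie in a ball of radius $16r$ and have pairwise distances above $2r$. Fano's inequality gives
\[
\frac{r^2}{2}\ge r^2\Big(1-\frac{128r^2+\log2}{\log M}\Big),
\]
and hence $\log M\le d$.

Let $\Gamma$ be the convex hull of finitely many points $\pm(a_l-b_l)$ with $a_l,b_l\in K$. Let $\tilde\Gamma\subset K\times K$ be the convex hull of the points $(a_l,b_l)$ and $(b_l,a_l)$. The map $A(a,b)=a-b$ has norm $\sqrt2$, and $A\tilde\Gamma=\Gamma$. Write $M(t)$ for the largest size of a subset of $\tilde\Gamma$ with pairwise distances above $t$. Since $M(16r)$ balls of radius $16r$ cover $\tilde\Gamma$, the first paragraph gives $M(2r)\le e^dM(16r)$.

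Take $x_1,\dots,x_h\in\tilde\Gamma$ such that $A(x_i-x_j)\notin\frac12\Gamma+4rB$ for $i\ne j$. The sets $(7x_i+\tilde\Gamma)/8$ lie in $\tilde\Gamma$. Points in two different such sets are more than $2r$ apart, since otherwise
\[
7A(x_i-x_j)\in2\Gamma+16\sqrt2\,rB,
\]
contrary to the choice of the $x_i$. Each of these sets contains $M(16r)$ points with pairwise distances above $2r$. Therefore $hM(16r)\le M(2r)$, and $h\le e^d$. A maximal family gives $\Gamma\subset\{Ax_1,\dots,Ax_h\}+\frac12\Gamma+4rB$, and $4r\le\sqrt d$.
\end{proof}

A set $\mathcal F\subset[-1,1]^S$ is said to \textit{$t$-shatter} $\sigma\subset S$ if there is $h\in\R^\sigma$ with the following property: for every $\sigma'\subset\sigma$, some $f\in\mathcal F$ has $f\le h$ on $\sigma'$ and $f\ge h+t$ on $\sigma\setminus\sigma'$. Let $\mathrm{vc}(\mathcal F,t)$ be the largest size of such a $\sigma$. Theorem 1 of Mendelson and Vershynin (2003) gives absolute constants $C$ and $c\le1$ such that
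\begin{equation}\label{eq:mv}
\log N(\mathcal F,\ve|S|^{1/2})\le C\,\mathrm{vc}(\mathcal F,c\ve)\log(2/\ve),\qquad0<\ve<1.
\end{equation}

\begin{lemma}\label{lem:few}
Let $U\subset\R^n$ be $d$-regular, $b\in\R^n$, $\ve\in(0,1)$ and $|S|\le m$. Then
\[
\log N\big(\vp(U+b)_S,\ \ve\sqrt m\big)\le Cd\ve^{-3}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mv}, it suffices to show that a set $\sigma$ that is $t$-shattered by $\vp(U+b)$, with $0<t\le1$, has size $v<1024d/t^2$.

The shattering levels satisfy $-1\le h_i\le1-t$. Hence the same inequalities hold before clipping. So for each point $u$ of the cube $h-b_\sigma+[0,t]^\sigma$, the set $U_\sigma$ meets all $2^v$ closed orthants with vertex $u$. The convex hull of one point from each orthant cannot be strictly separated from $u$, so $u\in U_\sigma$. By symmetry and convexity, $U_\sigma$ contains $Q=[-t/2,t/2]^\sigma$.

Suppose $v\ge1024d/t^2$. By \eqref{eq:iter} with $j=3$, the cube $Q$ is covered by $e^{3d}$ balls of radius
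\[
t\sqrt v/16+2\sqrt d\le t\sqrt v/8 .
\]
Two vertices of $Q$ in one such ball differ in at most $v/16$ coordinates. By Hoeffding's inequality, each ball contains at most a fraction $e^{-v/3}$ of the vertices. Thus $v\le9d$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $U$ be $d$-regular, and let $\Gamma\subset U$ be symmetric and convex with $\Lambda^2\le m$ on $\Gamma$. If $\ve\in(0,1)$ and $\ve^2m\ge256d$, then
\[
\log N(\vp(\Gamma),\ve\sqrt m)\le Cd\ve^{-3}.
\]
\end{lemma}

\begin{proof}
By the fact about coverings, we may assume that $\Gamma$ is a polytope, provided we cover $\vp(\Gamma)$ by balls of radius $\ve\sqrt m/2$.

Let $T=\lceil768/\ve^2\rceil$ and start with $S=\emptyset$. As long as some $z\in\Gamma$ has more than $2m/T$ coordinates outside $S$ with $|z_i|>T$, select this $z$ and add those coordinates to $S$. Suppose $z^{(1)},\dots,z^{(h)}$ have been selected, with $h\le T$. For independent random signs,
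\[
x=T^{-1}\sum_{l\le h}\pm z^{(l)}\in\Gamma .
\]
For each $i\in S$ we have $|x_i|\ge1$ with probability at least $1/2$. This follows by conditioning on all signs except that of a vector with $|z_i^{(l)}|>T$. Hence $|S|\le2E\Lambda^2(x)\le2m$. Since $T$ selections would give $|S|>2m$, the procedure stops earlier, with $|S|\le2m$.

Choose the smallest $j$ with $\lambda=2^{-j}\le T^{-2}$. When $|z_i|\le T$ we have $z_i^2\le T^2\vp(z_i)^2$. So every $z\in\Gamma$ satisfies
\[
\|\vp(\lambda z)_{S^c}\|^2\le2m/T+\lambda^2T^2m\le3m/T.
\]
By \eqref{eq:iter} and \eqref{eq:clip}, the set $\vp(\Gamma)_{S^c}$ is covered by $e^{jd}$ balls of radius
\[
2(3m/T)^{1/2}+2\sqrt d\le\ve\sqrt m/4.
\]
Here $j\le C\log(2/\ve)$. By Lemma \ref{lem:few}, $\vp(\Gamma)_S$ is covered by $\exp(Cd\ve^{-3})$ balls of radius $\ve\sqrt m/4$. The product of the two covers proves the claim.
\end{proof}

\begin{lemma}\label{lem:capture}
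There is an absolute constant $C_0$ with the following property. Let $U$ be $d$-regular, $q\in(0,1/2]$ and $k\ge dq^{-3/2}$. Let $\mathcal P\subset\{z\in U:\Lambda^2(z)\le k\}$ be finite. Then there is a symmetric convex set $\Gamma\subset U$ such that
\[
\sup_{z\in\Gamma}\Lambda^2(z)\le C_0k/q\qquad\text{and}\qquad|\mathcal P\cap\Gamma|\ge\tfrac12e^{-2qk}|\mathcal P|.
\]
\end{lemma}

\begin{proof}
Let $J_1,J_2,\dots$ be independent random sets, where $J_l$ contains each coordinate independently with probability $q_l=q/(2l^2)$. For $l\ge0$ put
\[
m_l=2^lC_0k/q,\qquad\Gamma_l=\{z\in U:\ \|z_{J_j}\|^2\le k\ \text{ for all }j>l\}.
\]
Each $\Gamma_l$ is symmetric and convex. Let $\Omega_l$ be the event that $\Lambda^2\le m_l$ on $\Gamma_l$. It holds surely once $m_l\ge n$. Note that $q_lm_l=C_0k2^{l-1}/l^2$.

Fix $l\ge1$ and condition on sets $(J_j)_{j>l}$ for which $\Omega_l$ holds. Apply Lemma \ref{lem:convex} with $\ve=\sqrt{q_l}/16$. For $C_0$ large, its hypothesis holds. It gives a net of $\vp(\Gamma_l)$ of radius $(q_lm_l)^{1/2}/16$, whose log cardinality is at most
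\[
Cdq^{-3/2}l^3\le Ckl^3\le q_lm_l/64.
\]
If a net point $v$ has $\|v\|^2\ge m_l/4$, then Chernoff's bound gives
\[
\pr(\|v_{J_l}\|^2<q_lm_l/8)\le\exp(-q_lm_l/32),
\]
because $v_i^2\le1$. So with probability at least $1-\exp(-q_lm_l/64)$, all such net points satisfy $\|v_{J_l}\|^2\ge q_lm_l/8$.

On that event, take $z\in\Gamma_l$ with $\Lambda^2(z)>m_l/2$. The net point nearest $\vp(z)$ has squared norm at least $m_l/4$. Therefore, for $C_0$ large,
\[
\|z_{J_l}\|\ge\|\vp(z)_{J_l}\|\ge\big(8^{-1/2}-16^{-1}\big)(q_lm_l)^{1/2}>\sqrt k,
\]
and $z\notin\Gamma_{l-1}$. Since $\Gamma_{l-1}\subset\Gamma_l$, the event $\Omega_{l-1}$ holds. Summing over $l$, and using $k\ge1$ and $C_0$ large,
\[
\pr(\Omega_0^c)\le\sum_{l\ge1}\exp\Big(-\frac{C_0k2^{l}}{128\,l^2}\Big)\le\tfrac12e^{-k}.
\]

Each $z\in\mathcal P$ has at most $k$ coordinates with $|z_i|>1$. Since $\sum_lq_l\le q$, the set $\bigcup_lJ_l$ misses all of them with probability at least $(1-q)^k\ge e^{-2qk}$. In that case $z\in\Gamma_0$. As $2q\le1$, it follows that
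\[
E\{1_{\Omega_0}|\mathcal P\cap\Gamma_0|\}\ge\tfrac12e^{-2qk}|\mathcal P|.
\]
Some realization of $\Gamma_0$ therefore has both required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}

\begin{proof}
By Lemma \ref{lem:dim}, $U=(K-K)_I$ is $d$-regular with $d=1026\{1+R_G(K)\}$. Put
\[
\mathcal Z=\{\vp(z):\ z\in U,\ \Lambda^2(z)\le4k\}.
\]
Take finitely many points of $\mathcal Z$ with pairwise distances above $\ve\sqrt k/8$, and let $\mathcal P$ consist of one preimage of each. Apply Lemma \ref{lem:capture} with $4k$ in place of $k$ and $q=\ve/32$. The resulting set $\Gamma$ contains a fraction at least $\frac12e^{-\ve k/4}$ of $\mathcal P$, and $\Lambda^2\le m=128C_0k/\ve$ on it.

The radius $\ve\sqrt k/16$ equals $c\ve^{3/2}\sqrt m$, and its square is at least $256d$. So Lemma \ref{lem:convex} covers $\vp(\Gamma)$ by $\exp(Cd\ve^{-9/2})$ balls of this radius. Each ball contains at most one of the separated points. Hence
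\begin{equation}\label{eq:Z}
\log N(\mathcal Z,\ve\sqrt k/8)\le\ve k/4+Cd\ve^{-9/2}.
\end{equation}

We may assume that some $\theta^0\in K$ has $\Lambda^2(\theta^0_I-a)\le k$. Let $b=\theta_I^0-a$ and $S=\{i\in I:|b_i|>1\}$, so that $|S|\le k$. For $\theta\in K$ with $\Lambda^2(\theta_I-a)\le k$, put $z=(\theta-\theta^0)_I/2\in U$. Then $\vp(z)\in\mathcal Z$ by \eqref{eq:clip}. For $i\in I\setminus S$,
\[
\vp(\theta_i-a_i)=\vp(b_i+2z_i)=\vp\{b_i+2\vp(z_i)\}.
\]
Thus \eqref{eq:Z} gives a cover of radius $\ve\sqrt k/4$ on the coordinates $I\setminus S$. On $S$ we use $\theta_I-a\in U+b$, and Lemma \ref{lem:few} gives a cover of the same radius with log cardinality at most $Cd\ve^{-3}$.

The product cover has radius at most $\ve\sqrt k/2$. Its log cardinality is at most $\ve k/4+Cd\ve^{-9/2}$, which is at most $\ve k$ by the assumption on $k$. Moving the centers into the set at most doubles the radius.
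\end{proof}

\section{Proof of Theorem \ref{thm:oracle}}

In this section constants depend only on $L,\underline f,\overline f$.

\subsection{Proof outline}

\textbf{Step 1.} Lemma \ref{lem:pop} compares the population check loss with squared error after clipping.

\noindent\textbf{Step 2.} Lemma \ref{lem:round} shows that one round halves the loss of a pilot.

\noindent\textbf{Step 3.} We run rounds on disjoint samples to reach a prescribed accuracy.

\noindent\textbf{Step 4.} We choose the accuracy from the data.

\subsection{The population loss (Step 1)}

For real $s,t$,
\begin{equation}\label{eq:knight}
\rho_\tau(y_i-t)-\rho_\tau(y_i-s)=\int_s^t(1\{y_i\le u\}-\tau)\,du.
\end{equation}

\begin{lemma}\label{lem:pop}
There are $c_0,c_1>0$ with the following property. Let $a\in\R$, $v^*=\vp(\theta_i^*-a)$ and $v\in[-1,1]$, and put
\[
\mu=E\{\rho_\tau(y_i-a-v)-\rho_\tau(y_i-a-v^*)\}.
\]
Then $c_0(v-v^*)^2\le\mu\le|v-v^*|$. If $|v^*|<1$, then also $\mu\le c_1(v-v^*)^2$.
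\end{lemma}

\begin{proof}
Let $2c_0=\underline f\min\{1,L/2\}$ and $2c_1=\max\{\overline f,1/L\}$. By Assumption B and monotonicity, $F_i(\theta_i^*+u)-\tau$ has the sign of $u$. Its absolute value lies between $2c_0\min\{|u|,2\}$ and $2c_1|u|$.

The point $a+v^*$ is the point of $[a-1,a+1]$ nearest to $\theta_i^*$, and it equals $\theta_i^*$ if $|v^*|<1$. So the path from $a+v^*$ to $a+v$ moves away from $\theta^*_i$ and has length at most two. Taking expectations in \eqref{eq:knight} gives all three bounds.
\end{proof}

\subsection{One round (Step 2)}

Let $j\ge1$ be an integer. Let $K$ be a nonempty union of at most $e^j$ convex sets, each with Gaussian minimax risk at most $j$. A small constant $\eta\in(0,1)$ is fixed at the end of the proof of Lemma \ref{lem:round}, and $C_1$ is then taken large in terms of $\eta$.

A round takes a set $I\subset[n]$, a pilot $a\in\R^I$, a rate $q\in(0,1]$ and a level $k\ge C_1jq^{-6}$. It uses only the observations in a set $J\subset I$. This set is independent of $y$ and contains each element of $I$ independently with probability $q$. We take $C_1\ge\eta^{-2}$, so that
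\begin{equation}\label{eq:j}
1\le j\le\eta^2qk.
\end{equation}
Apply Theorem \ref{thm:entropy} with $\ve=\eta q$ and level $4k$ to each convex piece of $K$. This gives a net $\mathcal V$ of
\[
\{\vp(\theta_I-a):\ \theta\in K,\ \Lambda^2(\theta_I-a)\le4k\}
\]
with radius $2\eta q\sqrt k$ and $\log|\mathcal V|\le5\eta qk$. If $\mathcal V$ is empty, the round returns $a$. Otherwise it proceeds as follows.

\begin{enumerate}
\item Choose $\hat v\in\mathcal V$ to minimize $\sum_{i\in J}\rho_\tau(y_i-a_i-v_i)$.
\item For $v\in\mathcal V$ let $S(v)=\{i\in I:|v_i|\ge1/2\}$, so that $|S(v)|\le16k$. Put $S=S(\hat v)$ and
\[
T(\theta,\theta')=\sum_{i\in J\cap S}\big[\rho_\tau(y_i-\theta_i)-\rho_\tau\{y_i-\theta_i-\vp(\theta_i'-\theta_i)\}\big].
\]
Choose $\check\theta\in K$ that minimizes $\sup_{\theta'\in K}T(\theta,\theta')$ over $\theta\in K$ to within one.
\item Return $a'$, equal to $\check\theta$ on $S$ and to $a+\hat v$ on $I\setminus S$.
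\end{enumerate}

The criterion in the second step is bounded and Lipschitz in $\theta$, so $\check\theta$ can be taken from a fixed countable dense subset of $K$. All pilots below then take countably many values, and the choices are measurable.

\begin{lemma}\label{lem:round}
Suppose that $\Lambda^2(\theta_I^*-a)\le k$ and that some $\theta^0\in K$ has $\Lambda^2(\theta^0-\theta^*)\le j$. Then $\Lambda^2(\theta_I^*-a')\le k/2$ with probability at least $1-4e^{-\eta qk}$.
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $\eta$. By \eqref{eq:j}, $\Lambda(\theta^0-\theta^*)\le\eta\sqrt k$. Put
\[
v^*=\vp(\theta_I^*-a),\qquad\ell_i(x)=\rho_\tau(y_i-\theta_i^0-x)-\rho_\tau(y_i-\theta_i^0).
\]

\textbf{A good event.} For each $v\in\mathcal V$, apply Theorem \ref{thm:entropy} to the pieces of $K$ on the coordinates $S(v)$, with center $\theta^0_{S(v)}$, level $16k$ and $\ve=\eta q$. The restriction on $\Lambda^2$ in that theorem is vacuous because $|S(v)|\le16k$. We obtain a net $\mathcal W(v)$ of $\vp(K-\theta^0)_{S(v)}$ with $\log|\mathcal W(v)|\le17\eta qk$. Its Euclidean radius is $4\eta q\sqrt k$, so its $\ell_1$ radius is at most $16\eta qk$. For $v\in\mathcal V$ and $w\in\mathcal W(v)$ define
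\[
A(v)=\sum_{i\in J}\{\rho_\tau(y_i-a_i-v_i)-\rho_\tau(y_i-a_i-v_i^*)\},\qquad D(v,w)=\sum_{i\in J\cap S(v)}\ell_i(w_i).
\]
There are at most $2e^{22\eta qk}$ such sums. Written with the indicators $1\{i\in J\}$, each has independent terms bounded by two, whose second moments add up to at most $16qk$. By Bernstein's inequality, with probability at least $1-4e^{-\eta qk}$ all the sums lie within $C\sqrt\eta\,qk$ of their means. We work on this event.

\textbf{Coordinates outside $S$.} By \eqref{eq:clip}, $\Lambda^2(\theta_I^0-a)\le4k$ and $\|\vp(\theta_I^0-a)-v^*\|\le2\eta\sqrt k$. Hence some $v^0\in\mathcal V$ has $\|v^0-v^*\|\le4\eta\sqrt k$. At most $k$ coordinates have $|v_i^*|=1$. Lemma \ref{lem:pop} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:approx}
EA(v^0)\le q\big(c_1\|v^0-v^*\|^2+\sqrt k\,\|v^0-v^*\|\big)\le C\eta qk.
\end{equation}
Lemma \ref{lem:pop} also gives $EA(v)\ge c_0q\|v-v^*\|^2$ for every $v\in\mathcal V$. Since $A(\hat v)\le A(v^0)$, we conclude that $\|\hat v-v^*\|^2\le C\sqrt\eta\,k$.

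Let $i\in I\setminus S$. If $|v_i^*|<1$, then $a_i'-\theta_i^*=\hat v_i-v_i^*$. If $|v_i^*|=1$, then $|\hat v_i-v_i^*|\ge1/2$. Thus
\begin{equation}\label{eq:off}
\Lambda^2(a'_{I\setminus S}-\theta^*_{I\setminus S})\le4\|\hat v-v^*\|^2\le C\sqrt\eta\,k.
\end{equation}

\textbf{Coordinates in $S$.} Let $|x|\le1$. By \eqref{eq:knight}, replacing $\theta_i^0$ by $\theta_i^*$ in the definition of $\ell_i(x)$ changes its value by at most $|\vp(\theta_i^0-\theta_i^*)|$. The sum of these bounds over $S(v)$ is at most $4\eta k$. So Lemma \ref{lem:pop}, with $a=\theta_i^*$, gives
\[
ED(v,w)\ge c_0q\|w\|^2-4\eta qk.
\]
On the cube $[-1,1]^{S(v)}$, the functions $D(v,\cdot)$ and $\|\cdot\|^2$ are $2$-Lipschitz for the $\ell_1$ norm. Passing from the net to all of $K$ and taking $v=\hat v$, we get
\begin{equation}\label{eq:unif}
\sum_{i\in J\cap S}\ell_i\{\vp(\theta_i-\theta_i^0)\}\ge c_0q\Lambda^2(\theta_S-\theta^0_S)-C\sqrt\eta\,qk\qquad\text{for all }\theta\in K.
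\end{equation}
The left side equals $-T(\theta^0,\theta)$. Hence $\sup_{\theta'\in K}T(\theta^0,\theta')\le C\sqrt\eta\,qk$. By the choice of $\check\theta$ and \eqref{eq:j}, it follows that $T(\check\theta,\theta^0)\le C\sqrt\eta\,qk$.

The function $\ell_i$ is convex and vanishes at zero. So $\ell_i(s+t)\ge\ell_i(s)+\ell_i(t)$ whenever $st\ge0$. With $\delta=\check\theta-\theta^0$, this yields
\[
T(\check\theta,\theta^0)=\sum_{i\in J\cap S}\big[\ell_i(\delta_i)-\ell_i\{\delta_i-\vp(\delta_i)\}\big]\ge\sum_{i\in J\cap S}\ell_i\{\vp(\delta_i)\}.
\]
Now \eqref{eq:unif} gives $\Lambda^2(\delta_S)\le C\sqrt\eta\,k$. By the triangle inequality, $\Lambda^2(\check\theta_S-\theta_S^*)\le C\sqrt\eta\,k$. Adding \eqref{eq:off} and choosing $\eta$ small completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle} (Steps 3 and 4)}

\begin{proof}
Let $b^*$ be the value of the infimum over $\nu$ in the statement. For $j\in[n]$ let $K^{(j)}$ be the union of the sets $K_\nu$ with $R_G(K_\nu)+\gamma_\nu\le j$. There are at most $e^j$ of them. If $j>b^*$, then some $\theta^0\in K^{(j)}$ has $\Lambda^2(\theta^0-\theta^*)\le j$.

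\textbf{Step 3.} We construct estimators $\hat\theta^{(j)}$ and a constant $C_2$ such that
\begin{equation}\label{eq:fixed}
\pr\{\Lambda^2(\hat\theta^{(j)}-\theta^*)>2C_2j\}\le e^{-j}\qquad\text{whenever }j>b^*.
\end{equation}
If $K^{(j)}$ is empty, set $\hat\theta^{(j)}=0$. Otherwise draw independent labels $\xi_1,\dots,\xi_n$, independent of $y$, with
\[
\pr(\xi_i=0)=\frac12,\qquad\pr(\xi_i=l)=\frac1{2l(l+1)}\quad(l\ge1).
\]
Put $I_l=\{i:\xi_i\le l\}$, $J_l=\{i:\xi_i=l\}$ and $k_l=2^lC_2j$. For $l\ge1$ put
\[
q_l=\pr(\xi_i=l\mid\xi_i\le l)\ge1/(4l^2).
\]
For $C_2$ large, $k_l\ge C_1jq_l^{-6}$ for all $l\ge1$.

Start at an index $l$ with $k_l\ge n$, using the pilot zero, whose loss is at most $k_l$. Run one round with $(K^{(j)},I_l,q_l,k_l,J_l)$. Restrict its output to $I_{l-1}$ and use this as the next pilot. Continue down to $l=1$.

The set $I_l$ and the pilot for round $l$ are functions of $(J_h,y_{J_h})_{h>l}$. Conditionally on these variables, $J_l$ is a sample of $I_l$ at rate $q_l$, and $y_{I_l}$ is independent of it and has its original distribution. Thus Lemma \ref{lem:round} applies conditionally in each round whose pilot has loss at most $k_l$. The final output has loss at most $C_2j$ on $I_0$, except with probability
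\[
\sum_{l\ge1}4\exp\Big(-\frac{\eta C_2j2^l}{4l^2}\Big)\le\tfrac12e^{-j},
\]
for $C_2$ large.

Repeat the procedure with labels $\xi'$ having the same law as $\xi$, coupled so that exactly one of $\xi_i,\xi_i'$ is zero for each $i$. The two final sets partition $[n]$. Joining the two outputs defines $\hat\theta^{(j)}$, and a union bound gives \eqref{eq:fixed}.

\textbf{Step 4.} Put $r_j=(2C_2j)^{1/2}$. Let $\hat\jmath$ be the smallest $j\in[n]$ such that
\[
\Lambda(\hat\theta^{(j)}-\hat\theta^{(j')})\le2r_{j'}\qquad\text{for all }j\le j'\le n,
\]
and set $\hat\theta=\hat\theta^{(\hat\jmath)}$.

Given $x\ge0$, let $j_0=\lfloor b^*+x\rfloor+2$. If $j_0>n$, the claim follows from $\Lambda^2\le n$. Otherwise \eqref{eq:fixed} shows that $\Lambda(\hat\theta^{(j)}-\theta^*)\le r_j$ for all $j\ge j_0$, except with probability $\sum_{j\ge j_0}e^{-j}\le e^{-x}$. On that event $\hat\jmath\le j_0$, and therefore $\Lambda(\hat\theta-\theta^*)\le3r_{j_0}$. Squaring proves the theorem.
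\end{proof}

\section{Proofs of the Remaining Results}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Apply Theorem \ref{thm:oracle} to the single set $K$ with weight zero, and integrate over $x$. This gives $R_Q(K)\le C\{1+R_G(K)\}$.

Let $\delta$ be the Euclidean diameter of $K$. By convexity, $K$ contains two points at distance $\min\{1,\delta\}/2$. The two-point lower bound gives $R_G(K)\ge c\min\{1,\delta^2\}$. If $\delta\ge1$, this absorbs the additive constant. If $\delta<1$, any fixed point of $K$ is an estimator with loss at most $\delta^2\le R_G(K)/c$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
(i) Take normal errors; their known shift can be subtracted. If $K$ has $\ell_\infty$ diameter at most one, project any estimator onto the smallest closed box containing $K$. The squared error of the projection is at most the clipped loss of the original estimator. So $R_Q(K)\ge R_G(K)$.

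If $K$ is a subspace with orthogonal projection $P$, use the prior $N(0,P)$. The posterior of $\theta_i^*$ is normal with variance $P_{ii}/2\le1/2$. The Bayes risk in clipped loss is therefore at least $c\sum_iP_{ii}=c\dim K\ge cR_G(K)$.

For the other parts put $\kappa=\underline fL$. Since normal errors are admitted, $\kappa<\min\{\tau,1-\tau\}$. For $|t|<h-L$, let $P_t$ be the law with density $\underline f$ on $[t-L,t+L]$, mass $\tau-\kappa$ at $-h$, and mass $1-\tau-\kappa$ at $h$. It satisfies Assumption B with quantile $t$. With probability $1-2\kappa>0$, an observation from $P_t$ equals $\pm h$ and carries no information about $t$.

(ii) Put equal prior mass on $P_t$ and $P_{-t}$. Any estimator errs by at least $t$ with probability at least $(1-2\kappa)/2$. Let $t$ and $h$ tend to infinity.

(iii) Enumerate $\{0,2\}^{n-1}$ as $v_1,\dots,v_M$ and let $K=\{(Hl,v_l):l\le M\}$. For $H$ large, decoding $l$ from the first coordinate gives $R_G(K)\le1$. Now use the uniform prior on $K$ and $y_i\sim P_{\theta_i^*}$, with $h$ large. For each $i\ge2$, both $y_1$ and $y_i$ equal $\pm h$ with probability $(1-2\kappa)^2$. On that event the posterior of $\theta_i^*$ is uniform on $\{0,2\}$. Hence $R_Q(K)\ge(1-2\kappa)^2(n-1)/2$.

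(iv) Let $K$ be spanned by $(n,1,\dots,1)$. Take $\theta^*=0$ and $y_i\sim P_0$ with $h>n+L$. The function $|y_1-n\beta|+\sum_{i\ge2}|y_i-\beta|$ has the unique minimizer $\beta=y_1/n$. So with probability at least $1-2\kappa$, every coordinate of $\hat\theta_K$ has error at least one.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:tf} and \ref{cor:lin}}

\begin{proof}[Proof of Corollary \ref{cor:tf}]
Apply Theorem \ref{thm:oracle} to the union of two families.

The first consists of the sets $\{\theta:n^{r-1}\|D^{(r)}\theta\|_1\le V_l\}$, where $V_l=2^l/n$ and $l\ge0$, with weights $\log\{2(l+2)^2\}$. Theorem 2.1 of Guntuboyina et al.\ (2020) bounds the squared error risk of least squares on such a set, under standard normal noise, by
\[
C_r\big\{V_l^{2/(2r+1)}n^{1/(2r+1)}+\log(en)\big\}.
\]
For the least $l$ with $V_l\ge V$, both this bound and the weight are at most $C_r\{V^{2/(2r+1)}n^{1/(2r+1)}+\log(en)\}$.

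The second family consists of the subspaces $\{\theta:\mathrm{supp}(D^{(r)}\theta)\subset S\}$ for $S\subset[n-r]$. Such a subspace has dimension $|S|+r$, and we give it weight $\log\binom n{|S|}+(|S|+2)\log2$.

Each family contributes at most $1/2$ to $\sum_\nu e^{-\gamma_\nu}$. Integrating the tail bound over $x$ gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lin}]
Use the column space of $X$ with weight one. For each $s\ge1$, use also the span of every set of $s$ columns, with weight $\log\binom ps+s$. The weights are admissible because $e^{-1}+\sum_{s\ge1}e^{-s}<1$. The Gaussian minimax risk of a subspace is at most its dimension. Apply Theorem \ref{thm:oracle} and integrate over $x$.
\end{proof}

\end{document}
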